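# Sample-Based Testing Beyond Emulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldreich and Ron showed that a $q$-query proximity oblivious tester (POT) in which any $k$ queries are almost uniform and independent yields a sample-based tester of sample complexity $O(n^{1-k/q})$. Their tester waits for the sample to contain entire executions of the POT, and then emulates them. We improve this transformation in the following ways.

- For functions with a bounded range and all $2\le k<q$, we lower the exponent from $1-\frac kq$ to $\max\big(0,\,1-\frac{2(k-1)}{q-1}\big)$. In particular, $O(\log n)$ samples suffice whenever $k>q/2$, which is optimal. The new exponent requires only that the queries be $k$-wise independent, and not that they be uniform.
- For $k=1$, where the exponent cannot be lowered, we determine the optimal dependence on the detection probability $\varrho$. It is $\varrho^{-2/q}$ rather than $\varrho^{-2-3/q}$, for any range.

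**Keywords:** Property Testing, Proximity Oblivious Testers, Uniform Convergence, Locally Decodable Codes

## 1 Introduction

A property tester must distinguish functions that have some property from functions that are far from having it, while seeing few of their values. Usually the tester chooses which values to see. A *sample-based* tester [13] has no such choice: it gets the values at independent, uniformly distributed points.

The main theorem of Goldreich and Ron [15] converts certain query-based testers into sample-based ones. It refers to *proximity oblivious testers* (POTs). These make a constant number $q$ of queries, and their acceptance probability drops by at least $\varrho(\epsilon)$ on functions that are $\epsilon$-far from the property. Call a POT *$k$-fair* if any $k$ of its queries hit any $k$ prescribed points with probability $O(n^{-k})$, where $n$ is the size of the domain. The theorem turns a $k$-fair POT into a tester that uses

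$$O\left(n^{1-k/q}/\varrho(\epsilon)^{b+3/q}+1/\varrho(\epsilon)^{b+3}\right) \tag{1}$$

samples. Here and throughout, $b=1$ for one-sided error POTs and $b=2$ in general. The basic version [15, Thms. 1.1 and 3.1] is the case $k=1$, in which the second term is absent. The general version is [15, Thm. 3.5].

### 1.1 Sample-based testers of lower sample complexity

A $k$-fair POT may have only $O(n^k)$ query sequences. In that case, a sample of size $o(n^{1-k/q})$ is unlikely to contain any of them, so emulation cannot beat the exponent in Eq. (1). Our main result beats it by other means.

**Theorem 1.1** (beyond emulation): *Let $2\le k\le q$, and let $\Pi$ be a property of functions with a range of constant size. If $\Pi$ has a $k$-fair $q$-query POT with detection probability $\varrho$, then it has a sample-based tester of sample complexity*

$$O\left(\frac{n^{\gamma}\log n}{\varrho(\epsilon)^{d}}\right),\qquad\text{where }\ \gamma=\max\left(0,\ 1-\frac{2(k-1)}{q-1}\right).$$

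*Here $d=4$ if $q$ is even and $k\le q/2$, and $d=2$ otherwise.*

The POT may be adaptive and may have two-sided error. Since $\frac{2(k-1)}{q-1}-\frac kq=\frac{(k-2)q+k}{q(q-1)}$, the exponent is strictly smaller than in Eq. (1) for all $2\le k<q$. For fixed $\epsilon$, some instances are:

| $(q,k)$ | Goldreich and Ron | Theorem 1.1 |
|---|---|---|
| $(3,2)$ | $n^{1/3}$ | $\log n$ |
| $(4,2)$ | $n^{1/2}$ | $n^{1/3}\log n$ |
| $(5,3)$ | $n^{2/5}$ | $\log n$ |
| $(2k,k)$ | $n^{1/2}$ | $n^{1/(2k-1)}\log n$ |

The first row includes the linearity test of [3]. For linearity, a logarithmic bound was obtained in [15, Thm. 5.1] by learning the function. Theorem 1.1 shows that such a bound needs neither algebraic structure nor learnability.

For $k=1$ the exponent in Eq. (1) is the right one, but the dependence on $\varrho$ is not.

**Theorem 1.2** (the optimal form of the basic version): *If $\Pi$, over any range, has a $1$-fair $q$-query POT with detection probability $\varrho$, then it has a sample-based tester of sample complexity $O(n^{1-1/q}/\varrho(\epsilon)^{b/q})$. One-sided error is preserved. For both values of $b$ the bound is optimal up to a constant factor, throughout the regime in which it is sublinear.*

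Thus, for two-sided error the sample complexity is sublinear once $\varrho(\epsilon)\gg n^{-1/2}$, whereas the bound of [15] requires $\varrho(\epsilon)\gg n^{-1/(2q+3)}$. Theorem 3.4 gives a corresponding upper bound for every $k$.

### 1.2 Perspective on the hypotheses

Fairness combines two requirements: the queries are almost independent, and each is almost uniform. For $k\ge2$ the second requirement can be dropped, whereas for $k=1$ it cannot.

**Theorem 1.3** (on the uniformity of the queries):

1. *Theorem 1.1 holds, with $\varrho(\epsilon)$ replaced by $\epsilon\cdot\varrho(\epsilon/2)$, for POTs whose queries are $k$-wise independent with arbitrary marginal distributions that do not depend on the input.*
2. *There is a Boolean property that has a one-sided error three-query POT with linear detection probability, but for every $\eta>0$ requires $\Omega(n^{1-\eta})$ samples for some fixed $\epsilon>0$ and infinitely many $n$.*

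Theorem 1.1 restricts the range, and its tester has two-sided error. We show that both features are necessary for beating the exponent $1-k/q$, and that the logarithmic bound is tight for $q/2<k<q$.

We do not know whether $\gamma$ is optimal for $2\le k\le q/2$. However, we show that *any* polynomial lower bound in this regime would yield constant-query locally decodable codes of polynomial length.

### 1.3 Related work

Work following [15] has focused on removing the fairness condition. Fischer, Lachish and Vasudev [10] did so for non-adaptive testers over a fixed range. Dall'Agnol, Gur and Lachish [8] handled adaptive testers, using $n^{1-1/O(q^2\log^2q)}$ samples. Goldberg, Gur and Saraogi [11, 12] obtained the exponent $1-\Theta(1/q)$ in the analogous transformation of relaxed local decoders. As reported in [12, Sec. 2.3], Carenini obtained a nearly optimal transformation for non-adaptive testers.

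These transformations assume less than we do, but they do not go below the exponent in Eq. (1). It was conjectured in [10] that the exponent $1-1/q$ is attainable without fairness, at least for one-sided error. Item 2 of Theorem 1.3 refutes this when the detection probability may be an arbitrary positive constant.

The upper bound in Theorem 1.2 is a second-moment analysis of the Horvitz–Thompson estimator [17]. This estimator is used in [12], and implicitly by Carenini, and we claim no novelty for it.

Theorem 1.1 rests on a reduction from sample-based testing to uniform convergence of the partial derivatives of the POT's acceptance probability. Controlling a function through the complexity of its gradients is an idea from nonlinear large deviations [7, 9]. The link between uniform convergence and locally decodable codes is due to Briët, Dvir and Gopi [5].

Our proof of uniform convergence adapts techniques developed for such codes:

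- Representing a form by a large matrix goes back to Kerenidis and de Wolf [19]. Our version is closest to that of Briët and Gopi [6], whose main theorem is essentially the case of $k=2$ and odd $q$ in Lemma 3.2.
- The Cauchy–Schwarz step for even $q$ follows Alrabiah, Guruswami, Kothari and Manohar [1] and Briët and Castro-Silva [4].
- Pruning rows by a moment estimate appears in [22, 2, 18]. The last two works obtain the exponent corresponding to $k=2$ for codes with an odd number of queries.

What we add is the reduction, the bound for general $k$, and the treatment of non-uniform queries.

### 1.4 The computational aspect

Like the transformation of [15], our results concern sample complexity only. The tester of Theorem 1.1 uses exhaustive search.

### 1.5 Organization

Section 2 contains definitions and tools. Theorems 1.1 and 1.2 are proved in Section 3, and Theorem 1.3 in Section 4. Limits on further improvement appear in Section 5.

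## 2 Preliminaries

### 2.1 Testers and fairness

A property $\Pi$ consists of non-empty sets $\Pi_n$ of functions $f:[n]\to R_n$, for infinitely many $n\ge2$. Let $\delta_\Pi(f)$ be the least fraction of values of $f$ that must be changed to reach $\Pi_n$. We say that $f$ is *$\epsilon$-far* if $\delta_\Pi(f)>\epsilon$.

**Definition 2.1** (sample-based tester [13]): *Such a tester gets $n$, $\epsilon$ and pairs $(i_1,f(i_1)),\dots,(i_s,f(i_s))$, where the $i_j$ are independent and uniform in $[n]$. It must accept each $f\in\Pi_n$, and reject each $\epsilon$-far $f$, with probability at least $2/3$. It has one-sided error if it never rejects a member of $\Pi_n$.*

**Definition 2.2** (POT [14, 16]): *Let $\varrho:(0,1]\to(0,1]$ be non-decreasing. Let $T$ be a randomized oracle machine that makes $q$ queries, and let $\mathrm{acc}(f)$ be the probability that it accepts $f$. Then $T$ is a POT with threshold $c$ and detection probability $\varrho$ if $\mathrm{acc}(f)\ge c$ for $f\in\Pi_n$, and $\mathrm{acc}(f)\le c-\varrho(\delta_\Pi(f))$ for $f\notin\Pi_n$. It has one-sided error if $c=1$.*

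**Definition 2.3** (fairness, extending [15]): *Let $\mu$ be a distribution on $[n]$. A POT is $(k,\alpha)$-fair with respect to $\mu$ if for every $f$, every $k$-subset $J\subseteq[q]$ and every $x\in[n]^J$,*

$$\Pr[\text{for all }t\in J,\text{ the }t\text{-th query to }f\text{ is }x_t]\le\alpha^{-1}\prod_{t\in J}\mu(x_t).$$

*It is $k$-fair with respect to $\mu$ if this holds with a constant $\alpha>0$. When $\mu$ is not mentioned, it is uniform.*

Hidden constants depend only on $q$ and $\alpha$, unless stated otherwise.

### 2.2 Arrays and two inequalities

An array $w:[n]^r\to\mathbb R$ defines the multilinear form

$$F_w(z)=\sum_{e\in[n]^r}w(e)\prod_{t=1}^rz_t(e_t).$$

The letter $z$ always denotes a tuple of functions from $[n]$ to $[-1,1]$. The absolute value of a multilinear form is maximized at a $\pm1$-valued $z$.

For $J\subseteq[r]$ and $x\in[n]^J$, define the *marginal*

$$w[J,x]=\sum_{e:\,e_J=x}|w(e)|.$$

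We call $w$ *$(k,B)$-bounded* if $w[J,x]\le Bn^{-k}$ whenever $|J|=k$. By summing over the missing coordinates, or by dropping constraints, this implies

$$w[J,x]\le Bn^{-\min(|J|,k)}\qquad\text{for all }J\text{ and }x. \tag{2}$$

Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs. The standard symmetrization inequality says that, for a finite family of functions $\phi:[n]\to\mathbb R$ and independent uniform $i_1,\dots,i_s\in[n]$,

$$\mathrm E\max_\phi\Big|\frac1s\sum_j\phi(i_j)-\mathrm E_i[\phi(i)]\Big|\le2\,\mathrm E\max_\phi\Big|\frac1s\sum_j\sigma_j\phi(i_j)\Big|. \tag{3}$$

The matrix Khintchine inequality [21, Thm. 4.1.1] implies that, for real $N\times N'$ matrices $A_1,\dots,A_s$ and the operator norm,

$$\mathrm E\Big\|\sum_j\sigma_jA_j\Big\|\le\sqrt{2s\ln(N+N')}\cdot\max_j\|A_j\|. \tag{4}$$

## 3 From fair POTs to sample-based testers

### 3.1 The main result

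Let $\gamma$ and $d$ be as in Theorem 1.1, and let $\ell=\lceil n^\gamma\rceil$. We prove the theorem with an explicit dependence on the range.

**Theorem 3.1** (Theorem 1.1, for any finite range): *Let $2\le k\le q$ and $m=|R_n|$. If $\Pi$ has a $k$-fair $q$-query POT with detection probability $\varrho$, then it has a sample-based tester of sample complexity $O\big(n^\gamma\log n\cdot(m^{2q}/\varrho(\epsilon))^d\big)$.*

The proof uses a uniform convergence lemma. For $w:[n]^q\to\mathbb R$ and $i\in[n]$, define the *slice*

$$W_i(z)=n\sum_{e:\,e_1=i}w(e)\prod_{t=2}^qz_t(e_t).$$

For independent uniform $i_1,\dots,i_s\in[n]$, let

$$\mathcal R_s(w)=\mathrm E\max_z\Big|\frac1s\sum_{j=1}^s\sigma_jW_{i_j}(z)\Big|.$$

**Lemma 3.2** (uniform convergence of slices): *Let $2\le k\le q$ and $s\ge\ell\ln n$. If $w:[n]^q\to\mathbb R$ is non-negative and $(k,B)$-bounded, then $\mathcal R_s(w)=O\big(B\cdot(\ell\ln n/s)^{1/d}\big)$.*

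The lemma is proved in Section 3.2.

**Proof of Theorem 3.1:** The acceptance probability is a polynomial of degree $q$ in the indicators of the values of $f$. Our sample may be too small to reveal any of its monomials. We therefore estimate only *linear* statistics of $f$, obtained by keeping $f$ in one of the $q$ positions and putting arbitrary functions in the others.

Fix $a\in R_n^q$ and $e\in[n]^q$. Suppose that some function maps $e_t$ to $a_t$ for all $t$. Let $w_a(e)$ be the probability that the POT, given such a function, makes the query sequence $e$ and accepts. This probability does not depend on which such function is used. If there is no such function, let $w_a(e)=0$. Writing $f_v$ for the indicator function of $f^{-1}(v)$, we have

$$\mathrm{acc}(f)=\sum_{a}F_{w_a}(f_{a_1},\dots,f_{a_q}). \tag{5}$$

**Claim 3.1.1** *Each $w_a$ is $(k,m^q/\alpha)$-bounded.*

Proof: Let $f$ be a uniformly random function. If $w_a(e)>0$, then $f$ maps $e$ to $a$ with probability at least $m^{-q}$. Hence $m^{-q}w_a[J,x]$ is at most the probability that the queries indexed by $J$ equal $x$ when the POT runs on this random $f$. For $|J|=k$, fairness bounds the latter by $n^{-k}/\alpha$. ■

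Let $W^{a,t}_i$ be the slice of $w_a$ in which coordinate $t$ plays the role of the first coordinate. Define the *profile* of $f$, and a norm on profiles, by

$$M_f(a,t,z)=\mathrm E_{i\in[n]}\big[f_{a_t}(i)\,W_i^{a,t}(z)\big],\qquad\|M\|=\sum_{a,t}\max_z|M(a,t,z)|.$$

Thus $M_f(a,t,z)$ is the value of $F_{w_a}$ with $f_{a_t}$ in position $t$ and $z$ in the other positions.

**Claim 3.1.2** *For all $f$ and $g$, it holds that $|\mathrm{acc}(f)-\mathrm{acc}(g)|\le\|M_f-M_g\|$.*

Proof: In each term of Eq. (5), replace $f$ by $g$ one position at a time. The $t$-th replacement changes the term by $M_g(a,t,z)-M_f(a,t,z)$, where $z=(g_{a_1},\dots,g_{a_{t-1}},f_{a_{t+1}},\dots,f_{a_q})$. Now sum over $a$ and $t$. ■

*The tester.* Given the labeled sample, it forms the empirical profile

$$\widehat M(a,t,z)=\frac1s\sum_{j=1}^sf_{a_t}(i_j)\,W^{a,t}_{i_j}(z).$$

It accepts if and only if some $g\in\Pi_n$ satisfies $\|\widehat M-M_g\|\le\varrho(\epsilon)/3$.

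**Claim 3.1.3** *For every $f$ and $s\ge\ell\ln n$, it holds that $\mathrm E\|\widehat M-M_f\|=O\big(m^{2q}(\ell\ln n/s)^{1/d}\big)$.*

Proof: Fix $a$ and $t$, and let $w(e)=w_a(e)f_{a_t}(e_t)$, with coordinate $t$ moved to the front. By Eq. (3), the pair $(a,t)$ contributes at most $2\mathcal R_s(w)$. By Claim 3.1.1, the array $w$ is $(k,m^q/\alpha)$-bounded. Apply Lemma 3.2, and sum over the $qm^q$ pairs. ■

For $s$ as in the theorem, with a large enough constant, the expectation in Claim 3.1.3 is at most $\varrho(\epsilon)/9$. So with probability at least $2/3$ we have $\|\widehat M-M_f\|\le\varrho(\epsilon)/3$. Suppose that this event occurs.

If $f\in\Pi_n$, then the choice $g=f$ makes the tester accept. Conversely, if the tester accepts because of $g$, then Claim 3.1.2 gives

$$\mathrm{acc}(f)\ge\mathrm{acc}(g)-2\varrho(\epsilon)/3>c-\varrho(\epsilon),$$

and so $f$ is not $\epsilon$-far. ■

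### 3.2 Uniform convergence of slices

Fix a partition $(L,L')$ of $[r]$. We call $w:[n]^r\to\mathbb R$ *$(B,p)$-spread* if $w[J,x]\le Bp^{|J|}$ for all $x$, whenever $J\subseteq L$ or $J\subseteq L'$. This includes $J=\emptyset$.

**Lemma 3.3** (random sums of spread forms): *Let $\ell$ be a positive integer and $p=\ell/n$. If $w_1,\dots,w_s:[n]^r\to\mathbb R$ are $(B,p)$-spread with respect to the same partition, then*

$$\mathrm E\max_z\Big|\sum_j\sigma_jF_{w_j}(z)\Big|=O\big(B\sqrt{s\ell\ln n}\big),$$

*where the hidden constant depends only on $r$.*

**Proof:** We represent each form by a matrix of norm $O(B)$, and then apply Eq. (4).

A *row* is a tuple $u=(u_1,\dots,u_r)$ of strings over $[n]$, where $u_t$ has length $\ell$ for $t\in L$ and length $\ell-1$ for $t\in L'$. *Columns* are defined with $L$ and $L'$ interchanged. Let $N$ and $N'$ be the numbers of rows and columns; both are at most $n^{r\ell}$.

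For a $\pm1$-valued $z$ and a row or column $u$, let $z^u$ be the product of $z_t(i)$ over all $t$ and all entries $i$ of $u_t$, with multiplicity. Define unit vectors $\xi_z(u)=z^u/\sqrt N$ on rows and $\xi'_z(v)=z^v/\sqrt{N'}$ on columns.

Each $e\in[n]^r$ defines a random row $U$ and a random column $V$ as follows. Independently for each $t$, choose a uniform string of length $\ell-1$. Form a longer string by inserting $e_t$ at one of the $\ell$ possible places, chosen uniformly. Assign these two strings to $U_t$ and $V_t$ according to their lengths. We write $\Pr_e$ and $\mathrm E_e$ for this experiment.

The common entries cancel, and so

$$z^Uz^V=\prod_tz_t(e_t). \tag{6}$$

Moreover, if $\#(i,u_t)$ denotes the number of occurrences of $i$ in $u_t$, then

$$\Pr\nolimits_e[U=u]=\frac1N\prod_{t\in L}\frac{\#(e_t,u_t)}p. \tag{7}$$

Fix a $(B,p)$-spread array $w$. Define

$$\deg(u)=N\sum_e|w(e)|\Pr\nolimits_e[U=u],\qquad\deg(v)=N'\sum_e|w(e)|\Pr\nolimits_e[V=v].$$

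Call a row or column *light* if its degree is at most $\Delta=2^{r+2}B$. Let $\theta_e=\Pr_e[U\text{ and }V\text{ are light}]$.

**Claim 3.3.1** *For every $e$, it holds that $\theta_e\ge1/2$.*

Proof: For $t\in L$ and any $e'$, we have $\mathrm E_e[\#(e'_t,U_t)]\le\mathbf 1[e'_t=e_t]+p$. By Eq. (7) and the independence of the $U_t$,

$$\mathrm E_e[\deg(U)]\le\sum_{e'}|w(e')|\prod_{t\in L}\Big(1+\frac{\mathbf 1[e'_t=e_t]}p\Big)=\sum_{J\subseteq L}p^{-|J|}\,w[J,e_J]\le2^rB.$$

By Markov's inequality, $U$ is light with probability at least $3/4$. The same argument applies to $V$. ■

**Claim 3.3.2** *There is a matrix $A$ with $\|A\|\le2\Delta$ such that $F_w(z)=\xi_z^{\top}A\,\xi'_z$ for every $\pm1$-valued $z$.*

Proof: If both $u$ and $v$ are light, let

$$A(u,v)=\sqrt{NN'}\sum_e\frac{w(e)}{\theta_e}\Pr\nolimits_e[(U,V)=(u,v)].$$

Otherwise let $A(u,v)=0$. The claimed identity follows from Eq. (6) and the definition of $\theta_e$.

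By Claim 3.3.1, the absolute values in each row sum to at most $2\Delta\sqrt{N'/N}$, and those in each column sum to at most $2\Delta\sqrt{N/N'}$. The operator norm is at most the geometric mean of these two bounds. ■

Let $A_j$ be the matrix obtained for $w_j$. The vectors $\xi_z$ and $\xi'_z$ do not depend on $j$, so $\max_z|\sum_j\sigma_jF_{w_j}(z)|\le\|\sum_j\sigma_jA_j\|$. The lemma follows from Eq. (4). ■

**Proof of Lemma 3.2:** Let $p=\ell/n$, and note that $1/n\le p\le1$.

*Case 1: $q$ is odd or $k>q/2$.* Let $h=\lfloor q/2\rfloor$. In this case $p\ge n^{-\min(1,(k-1)/h)}$, and therefore

$$n^{-\min(j,k-1)}\le p^j\qquad\text{for }0\le j\le h. \tag{8}$$

By Eq. (2), the marginals of the coefficient array of $W_i$ are at most $Bn^{-\min(|J|,k-1)}$. Split its $q-1$ coordinates into two parts of size at most $h$. By Eq. (8), every slice is $(B,p)$-spread. Applying Lemma 3.3 for each fixed $i_1,\dots,i_s$ gives the claim with $d=2$.

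*Case 2: $q=2h+2$ and $2\le k\le h+1$.* Here $1-\gamma=2(k-1)/(2h+1)$, so

$$n^{-2(k-1)}\le p^{2h+1}. \tag{9}$$

In particular, Eq. (8) holds for this $h$ too. A slice now has an odd number of coordinates, and we eliminate one of them by squaring.

For $i,y\in[n]$, define the array $\nu_{i,y}(u)=n^2w(i,y,u)$ on $u\in[n]^{2h}$, and let $G_{i,y}$ be its form. Then

$$W_i(z)=\mathrm E_y\big[z_2(y)\,G_{i,y}(z_3,\dots,z_q)\big].$$

By Eq. (2),

$$\nu_{i,y}[J,x]\le Bn^{-\min(|J|,k-2)}, \tag{10}$$

$$\mathrm E_y\,\nu_{i,y}[J,x]\le Bn^{-\min(|J|,k-1)},\qquad\mathrm E_i\,\nu_{i,y}[J,x]\le Bn^{-\min(|J|,k-1)}. \tag{11}$$

In particular, $|G_{i,y}|\le B$.

Let $X=\max_z|\frac1s\sum_j\sigma_jW_{i_j}(z)|$. By the Cauchy–Schwarz inequality,

$$X^2\le\max_z\mathrm E_y\Big[\Big(\frac1s\sum_j\sigma_jG_{i_j,y}(z)\Big)^2\Big].$$

When the square is expanded, the diagonal terms contribute at most $B^2/s$. Let $I$ be a uniformly random subset of $[s]$. Each ordered pair $j\ne j'$ satisfies $j\in I$ and $j'\notin I$ with probability $1/4$. Hence

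$$\mathrm E[X^2]\le\frac{B^2}s+\frac4s\,\mathrm E\max_{z,z'}\Big|\sum_{j\in I}\sigma_jH_j(z,z')\Big|, \tag{12}$$

where

$$H_j(z,z')=\frac1s\sum_{j'\notin I}\sigma_{j'}\,\mathrm E_y\big[G_{i_j,y}(z)\,G_{i_{j'},y}(z')\big].$$

Each $H_j$ is a form with $4h$ coordinates. Let $L$ consist of the first $h$ coordinates of $z$ and the first $h$ coordinates of $z'$, and let $L'$ consist of the rest. Define

$$Y=\max_{y,\ |J|=k-1,\ x}\ \sum_{j=1}^s\frac{n^{k-2}}B\,\nu_{i_j,y}[J,x].$$

**Claim 3.2.1** *It holds that $\mathrm E[Y]=O(s/\ell)$.*

Proof: Fix $(y,J,x)$. By Eqs. (10) and (11), the summands are independent, lie in $[0,1]$, and have mean at most $1/n$. Since $e^\tau\le1+2\tau$ on $[0,1]$, the exponential of their sum has mean at most $e^{2s/n}$.

There are at most $2^qn^k$ triples $(y,J,x)$. By Jensen's inequality,

$$\mathrm E[Y]\le\ln\mathrm E[e^Y]\le2s/n+\ln(2^qn^k).$$

The claim follows because $\ell\le n$ and $s\ge\ell\ln n$. ■

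**Claim 3.2.2** *The coefficient array of each $H_j$ is $\big(B^2(1+Y\ell/s),\,p\big)$-spread.*

Proof: Let $\bar\nu_y=\frac1s\sum_{j'=1}^s\nu_{i_{j'},y}$. A subset of $L$ or of $L'$ consists of a set $J$ of coordinates of $z$ and a set $J'$ of coordinates of $z'$, with $|J|,|J'|\le h$. The corresponding marginal is at most

$$\mathrm E_y\big[\nu_{i_j,y}[J,x]\cdot\bar\nu_y[J',x']\big]. \tag{13}$$

Being an average, $\bar\nu_y$ also satisfies Eq. (10) and the first bound in Eq. (11).

If $|J|\le k-2$, bound the first factor pointwise by Eq. (10), and average the second by Eq. (11). By Eq. (8), the result is at most $B^2p^{|J|+|J'|}$. The case $|J'|\le k-2$ is symmetric.

Otherwise, both sets have size at least $k-1$. Keeping only $k-1$ of the constraints in $J'$ shows that the second factor is at most $BYn^{-(k-2)}/s$ for every $y$. The first factor has average at most $Bn^{-(k-1)}$. By Eq. (9), the quantity in Eq. (13) is at most

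$$B^2n^{-2(k-1)}\cdot\frac{Yn}s\ \le\ B^2p^{2h}\cdot\frac{Y\ell}s\ \le\ B^2p^{|J|+|J'|}\cdot\frac{Y\ell}s.$$

The claim follows. ■

Condition on $i_1,\dots,i_s$, on $I$, and on the signs outside $I$. This fixes $Y$ and the forms $H_j$, while the signs inside $I$ remain independent and uniform. Apply Lemma 3.3, and then average using Claim 3.2.1. Eq. (12) becomes $\mathrm E[X^2]=O(B^2\sqrt{\ell\ln n/s})$. Since $\mathcal R_s(w)\le\sqrt{\mathrm E[X^2]}$, the lemma follows with $d=4$. ■

### 3.3 Optimal emulation

We now prove Theorem 1.2, starting with an upper bound that improves Eq. (1) under exactly the same hypothesis.

**Theorem 3.4** (emulation, for any range): *Let $1\le k\le q$. If $\Pi$ has a $k$-fair $q$-query POT with detection probability $\varrho$, then it has a sample-based tester of sample complexity*

$$O\left(n^{1-k/q}/\varrho(\epsilon)^{b/q}+1/\varrho(\epsilon)^b\right).$$

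*For $k=1$ the second term can be omitted. One-sided error is preserved.*

**Proof:** We use all the executions that are visible in the sample, rather than one execution per batch of samples.

Let $s\ge1$ be an integer. The tester takes $10s$ samples, and draws a Poisson variable $s'$ of mean $s$. If $s'>10s$, which has probability at most $0.1$, it accepts. Otherwise it uses the first $s'$ samples. At a cost of $0.1$ in the error probability, we may thus assume that the sampled set $S$ contains each point independently with probability $p=1-e^{-\lambda}$, where $\lambda=s/n$.

Fix $f$. For coins $\omega$, let $Q_\omega$ be the set of points queried by the POT, and let $\chi_\omega\in\{0,1\}$ indicate rejection. The tester computes

$$Z=\mathrm E_\omega\big[\chi_\omega\cdot\mathbf 1[Q_\omega\subseteq S]\cdot p^{-|Q_\omega|}\big].$$

It does so by running the POT on each $\omega$, and abandoning any run that queries outside $S$. It rejects if and only if $Z>1-c+\varrho(\epsilon)/2$.

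The mean of $Z$ is $\rho=1-\mathrm{acc}(f)$, and

$$\mathrm{Var}[Z]=\mathrm E_{\omega,\omega'}\big[\chi_\omega\chi_{\omega'}\big(p^{-|Q_\omega\cap Q_{\omega'}|}-1\big)\big].$$

For fixed $\omega$, fairness gives $\Pr_{\omega'}[|Q_\omega\cap Q_{\omega'}|=j]\le\binom qjq^jn^{-\min(j,k)}/\alpha$. Hence

$$\mathrm{Var}[Z]=O(\rho)\cdot\sum_{j=1}^qn^{-\min(j,k)}(p^{-j}-1).$$

The function $\lambda^j(p^{-j}-1)$ is bounded on $(0,\infty)$, since it is continuous and has limits $1$ and $0$ at the two ends. So the $j$-th term is $O(n^{-\min(j,k)}\lambda^{-j})$. For $j\le k$ this is $O(1/s)$. For $k\le j\le q$ these bounds form a geometric progression, whose maximum is at an endpoint. Therefore

$$\mathrm{Var}[Z]=O(\rho V),\qquad\text{where }V=n^{q-k}/s^q+1/s.$$

When $k=1$, the last term of the sum is the largest, so $1/s$ can be omitted from $V$.

By Chebyshev's inequality, the decision is wrong with probability $O(V/\varrho(\epsilon)^2)$. If $c=1$, then $Z=0$ for every $f\in\Pi_n$, whereas an $\epsilon$-far $f$ is accepted with probability at most $4\mathrm{Var}[Z]/\rho^2=O(V/\varrho(\epsilon))$. In both cases, the stated sample size makes this probability at most $0.1$. ■

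**Proposition 3.5** (tightness for $k=1$): *For every $q$ and $b\in\{1,2\}$, there is a Boolean property that has a $1$-fair $q$-query POT with $\varrho(\delta)=\min(1,q\delta)$, of one-sided error if $b=1$, for which the following holds. For some constant $C$, whenever $Cn^{-1/b}\le\varrho(\epsilon)\le1/4$, every sample-based tester needs $\Omega(n^{1-1/q}/\varrho(\epsilon)^{b/q})$ samples.*

**Proof:** For $n$ divisible by $2q$, partition $[n]$ into blocks of size $q$. Let $\tau(f)$ be the fraction of blocks of odd parity. The property is $\tau(f)\le\tau_b$, where $\tau_1=0$ and $\tau_2=1/2$. A function outside it has distance exactly $(\tau(f)-\tau_b)/q$. The POT reads a random block in random order, and rejects if its parity is odd.

Write $\varrho=\varrho(\epsilon)$. In the distribution $\mathcal D_\theta$, each block is independently odd with probability $\theta$, and is uniform given its parity. For $b=1$ compare $\mathcal D_0$ with $\mathcal D_{2\varrho}$. For $b=2$ compare $\mathcal D_{1/2-2\varrho}$ with $\mathcal D_{1/2+2\varrho}$. For large $C$, Chebyshev's inequality shows that the first distribution yields a member of the property, and the second yields an $\epsilon$-far function, each with probability at least $0.99$.

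Fix the positions of $s$ samples, and let $X$ be the number of blocks that they cover entirely. The labels in all other blocks are uniform under both distributions. So the statistical distance between the labels is that between two sequences of $X$ coin tosses. It is at most $2\varrho X$ for $b=1$, and it is $O(\varrho\sqrt X)$ for $b=2$.

By Jensen's inequality, a tester must have $\varrho^b\,\mathrm E[X]=\Omega(1)$. Since $\mathrm E[X]\le n(s/n)^q$, the bound follows. ■

## 4 On the uniformity of the queries

Suppose that any $k$ queries are independent, and that the $t$-th query has distribution $\mu_t$ on every input. Then the POT is $(k,q^{-k})$-fair with respect to $\mu=\frac1q\sum_t\mu_t$. Hence the next theorem implies Item 1 of Theorem 1.3.

**Theorem 4.1** (Theorem 3.1, generalized): *Let $2\le k\le q$ and $m=|R_n|$. Suppose that $\Pi$ has a $q$-query POT with detection probability $\varrho$ that is $k$-fair with respect to an arbitrary distribution $\mu$. Then $\Pi$ has a sample-based tester of sample complexity*

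$$O\left(n^\gamma\log n\cdot\Big(\frac{m^{2q}}{\epsilon\,\varrho(\epsilon/2)}\Big)^d\right).$$

**Proof:** As in [10], we exploit the fact that changing a few heavily queried values keeps a far function far. Let $K=\{i:\mu(i)>2/(\epsilon n)\}$, so that $|K|\le\epsilon n/2$.

Use the tester of Theorem 3.1 with two changes. Insert the factor $\mathbf 1[i\notin K]$ in the definitions of the true and empirical profiles, and replace $\varrho(\epsilon)$ by $\varrho'=\varrho(\epsilon/2)$.

Suppose that $\|\widehat M-M_f\|\le\varrho'/3$. A member of $\Pi_n$ is then accepted, as before. If the tester accepts because of $g$, let $f'$ equal $g$ on $K$ and $f$ elsewhere, so that $M_{f'}=M_f$. Since $f'$ and $g$ agree on $K$, the proof of Claim 3.1.2 applies to them with the modified profiles. It gives $\mathrm{acc}(f')\ge c-2\varrho'/3$. Thus $f'$ is not $\epsilon/2$-far, and so $f$ is not $\epsilon$-far.

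It remains to prove Claim 3.1.3 for the modified profiles, with a loss of $O(1/\epsilon)$. By symmetry consider $t=1$, and let

$$w(e)=w_a(e)\,f_{a_1}(e_1)\,\mathbf 1[e_1\notin K].$$

The proof of Claim 3.1.1 gives $w[J,x]\le B\prod_{t\in J}\mu(x_t)$ for $|J|=k$, where $B=m^q/\alpha$.

We flatten $w$ by splitting points. Choose surjections $\pi_1,\dots,\pi_q:[2n]\to[n]$ such that $\pi_1$ is two-to-one, and $|\pi_t^{-1}(i)|\ge n\mu(i)$ for all $i$ and all $t\ge2$. This is possible because $\sum_i(\lfloor n\mu(i)\rfloor+1)\le2n$. For $\tilde e\in[2n]^q$ and $e_t=\pi_t(\tilde e_t)$, let

$$\tilde w(\tilde e)=\frac{w(e)}{\prod_t|\pi_t^{-1}(e_t)|}.$$

For $|J|=k$, a non-zero marginal of $\tilde w$ is at most $B\prod_{t\in J}\mu(x_t)/|\pi_t^{-1}(x_t)|$, where $x$ is the projected tuple. Each factor with $t\ge2$ is at most $1/n$. The factor with $t=1$, if present, is at most $1/(\epsilon n)$, because $x_1\notin K$. Hence $\tilde w$ is $(k,2^kB/\epsilon)$-bounded over $[2n]$.

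The slice of $\tilde w$ at $i$, evaluated at $(z_t\circ\pi_t)_{t\ge2}$, equals $W_{\pi_1(i)}(z)$. Also, $\pi_1$ maps the uniform distribution to the uniform distribution. Therefore $\mathcal R_s(w)\le\mathcal R_s(\tilde w)$, and Lemma 3.2 completes the proof. ■

We next prove Item 2 of Theorem 1.3, using recursive secret sharing.

**Proposition 4.2** (no fixed exponent without fairness): *There is a Boolean property that has a non-adaptive one-sided error three-query POT with $\varrho(\delta)=\delta/4$, and for which the following holds. For every $L\ge2$, testing with $\epsilon=2^{-L-2}$ requires $\Omega(n^{1-1/L})$ samples for infinitely many $n$.*

**Proof:** For $L,t\ge2$, let the domain be a tree of depth $L$ in which each internal node has $t$ pairs of children. Its size satisfies $(2t)^L\le n\le2(2t)^L$. Fix a sequence of such trees, of increasing sizes, in which each $L$ occurs infinitely often.

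The constraint of level $0$ says that the root has value $0$. For each pair at depth $j\ge1$, a constraint of level $j$ says that the XOR of the pair equals the value of its parent. The property consists of the functions that satisfy all constraints.

*The POT* picks a level $j\in\{0,\dots,L\}$ with probability $2^j/(2^{L+1}-1)$, and checks a random constraint of that level.

To repair a violated constraint of level $j$, flip one node of its pair (or the root, if $j=0$). Then recursively flip the first node in each pair of children of a flipped node. This changes at most $2t^{L-j}$ values, and affects no other constraint. So if a fraction $v_j$ of level $j$ is violated, then

$$\delta_\Pi(f)\le\frac1n\sum_jv_j(2t)^j\cdot2t^{L-j}\le2^{1-L}\sum_j2^jv_j.$$

This is at most four times the rejection probability.

*The lower bound.* Let $\mathcal F_\beta$ be the set of functions that satisfy all pair constraints and have value $\beta$ at the root. Then $\mathcal F_0=\Pi_n$ is a linear space, and $\mathcal F_1$ is a coset of it. Each member of $\mathcal F_1$ has value $1$ on at least $t^L$ leaves. Hence all members of $\mathcal F_1$ are $2^{-L-2}$-far from $\mathcal F_0$.

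Call a node *exposed* if it is sampled, or if both nodes in one of its pairs of children are exposed. Suppose that the root is not exposed. Starting from the root, repeatedly choose an unexposed node from each pair of children of a chosen node. The indicator of the chosen nodes lies in $\mathcal F_1$ and vanishes on the sample. Adding it maps $\mathcal F_0$ bijectively onto $\mathcal F_1$ without changing the labels. Thus uniform members of the two sets yield identically distributed labels.

If nodes are sampled independently with probability at most $p=1/(4t)$, then each is exposed with probability at most $2p$. This follows by induction from the leaves, since $p+t(2p)^2=2p$. A Poisson number of samples with mean $pn$ yields such a set. For fixed $L$ and $t\to\infty$, this number exceeds $pn/2$ with probability $1-o(1)$. So $\lfloor pn/2\rfloor=\Omega(n^{1-1/L})$ samples expose the root with probability $o(1)$, and cannot suffice for testing. ■

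## 5 Limits on further improvement

**Proposition 5.1** (on the statement of Theorem 1.1): *Let $2\le k<q$. In each of the following items, $\epsilon>0$ is a suitable constant.*

1. *Some Boolean property has a $k$-fair $q$-query POT, and requires $\Omega(\log n)$ samples.*
2. *Some property over an unbounded range has a $k$-fair $q$-query POT, and requires $\Omega(n^{1-k/q})$ samples.*
3. *Some Boolean property has a one-sided error $k$-fair $q$-query POT, and its one-sided error sample-based testers require $\Omega(n^{1-k/q})$ samples.*

**Proof:** For Item 1, take the linear functions on $\mathbb F_2^{\log_2n}$ if $q$ is odd, and the affine functions if $q$ is even. The POT picks uniform $x_1,\dots,x_q$ subject to $\sum_tx_t=0$, and checks that $\sum_tf(x_t)=0$. Any $q-1$ of its queries are uniform and independent.

Let $\hat f$ denote the Fourier transform of $(-1)^f$, and let $\delta=\delta_\Pi(f)$. For every $a$ we have $\hat f(a)^{q-2}\le\max(0,1-2\delta)$. By Parseval's identity, the rejection probability $\frac12(1-\sum_a\hat f(a)^q)$ is at least $\min(\delta,1/2)$.

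As in [15, Clm. 5.1.2], $\frac12\log_2n$ samples are linearly independent with high probability. They then fail to distinguish a random linear function from a uniformly random function, which is far from the property with high probability.

For Items 2 and 3, let $\mathbb F$ be a prime field of size $N>q$, and let the domain be $[q]\times\mathbb F$. Each polynomial $P$ of degree less than $k$ defines an *edge* $\{(t,P(t)):t\in[q]\}$. Reading a random edge in random order is $(k,q^{-k})$-fair. A sample of size $s$ contains an entire edge with probability at most $N^k(s/n)^q$. It therefore suffices to show that a tester must see an entire edge with constant probability.

For Item 2, let the value at each point consist of one bit for each edge through that point. An edge is *odd* if its $q$ bits have odd parity. The property is that at most a quarter of the edges are odd. The POT rejects if the edge it reads is odd, and its threshold is $3/4$.

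Suppose that a fraction $1/4+\eta$ of the edges are odd, where $\eta>0$. By integrality, $\eta\ge1/(4N^k)$. Rewrite the $\min(N,\lceil4\eta N\rceil)$ points of $\{1\}\times\mathbb F$ that lie on the most odd edges, making all their edges even. This yields a member of the property, so the distance $\delta$ satisfies $\delta n\le4\eta N+1$. If $\delta\ge2/n$, then $\eta\ge\delta/8$. If $\delta=1/n$, then $\eta\ge\delta^k/4$. Hence we have a POT with $\varrho(\delta)=\delta^k/8$.

Changing one value changes the fraction of odd edges by at most $1/N$. So a uniformly random function is $1/(5q)$-far with high probability. On a sample that contains no entire edge, its labels are distributed exactly as those of a random function conditioned on having no odd edge. Item 2 follows.

For Item 3, the property consists of the Boolean functions that are not identically $1$ on any edge. The POT rejects if it reads only ones. The edges correspond to the solutions of $q-k$ independent linear equations in $q$ unknowns.

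The removal lemma of Král', Serra and Vena [20] states that for every $\delta>0$ there is an $\eta>0$, depending only on $\delta$, $q$ and $k$, such that the following holds. If $S_1\times\dots\times S_q\subseteq\mathbb F^q$ contains at most $\eta N^k$ solutions, then deleting at most $\delta N$ elements from each $S_t$ eliminates them all. Taking $S_t=\{x:f(t,x)=1\}$ shows that our test is a POT.

The constant polynomials give $N$ disjoint edges, so the all-ones function has distance at least $1/q$. If its sample contains no entire edge, then the labels agree with a member of the property, namely the indicator of the sample. A one-sided error tester must then accept, and Item 3 follows. ■

Finally, we explain why a matching lower bound for $2\le k\le q/2$ would be hard to prove. We use the following form of [5, Thm. 1.4].

> Consider a distribution over multilinear polynomials of degree at most $r$ on $\{\pm1\}^N$. Suppose that in each of them, for each variable, the absolute coefficients of the monomials containing that variable sum to at most $1/N$. Suppose also that the average of $s$ independent draws has expected $L_\infty$-distance at least $\eta$ from its mean. Then there is a binary $r$-query locally decodable code of length $N$, with $\Omega(\eta^2s/\log(1/\eta))$ message bits, and with decoding radius and advantage $\Omega(\eta)$.

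**Proposition 5.2** (lower bounds yield codes): *Fix $\epsilon$, $\varrho$ and the range size, and let hidden constants depend on them. Suppose that $\Pi$ has a $2$-fair $q$-query POT with detection probability $\varrho$, and that $\Pi_n$ cannot be tested with $s$ samples. Then there is a binary $(q-1)$-query locally decodable code, with constant decoding radius and advantage, that encodes $\Omega(s)$ bits by $(q-1)n$ bits.*

**Proof:** The tester of Theorem 3.1 fails with $s$ samples, so $\mathrm E\|\widehat M-M_f\|>\varrho(\epsilon)/9$ for some $f$. Hence some pair $(a,t)$ contributes $\Omega(1)$ to this expectation.

Let $B=m^q/\alpha$. For uniform $i$, consider the polynomial $f_{a_t}(i)W^{a,t}_i/((q-1)B)$. It has degree at most $q-1$ in $(q-1)n$ variables. By Claim 3.1.1, it satisfies the condition on the coefficients. The quoted theorem thus applies with $\eta=\Omega(1)$. ■

Constant-query locally decodable codes of polynomial length are not known (see [12]). If they do not exist, then every property over a fixed range that has a $2$-fair POT can be tested with $n^{o(1)}$ samples, for every fixed $\epsilon$.
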